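# The price of sparsity in Truss Topology Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *ground structure* is the list of potential bars in a Truss Topology Design problem. We ask how short this list can be if it must serve all loads at once. Let $n$ nodes be prescribed in $R^d$, where $d\ge2$ is fixed. Any two nodes may be joined, and no nodes may be added. We require that, for every load, the optimal compliance be at most $t^2$ times that of the complete ground structure. We find the order of the worst-case number of bars for every fixed $t\ge1$, except for the values $3,5,\dots,4d-3$. It is $n^2$ for $t<3$ and $n\log n$ for $3<t<5$. It then descends the inverse Ackermann hierarchy, and it is linear for $t>4d-3$ and superlinear for $t<4d-3$. In three dimensions the successive orders are $n^2$, $n\log n$, $n\log\log n$, $n\log^*n$ and $n$, with breaks at $t=3,5,7,9$.

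**Keywords:** Truss topology design, ground structure, huge-scale problems, geometric spanners, inverse Ackermann function.

## 1 Introduction

**1. Motivation.** In the ground structure approach to truss design [7], we fix the nodes and a list of potential bars, and distribute a given amount of material among these bars. The complete list has $\binom n2$ entries, which is too many for very large problems. Nesterov and Shpirko [13] developed a subgradient method whose iterations have logarithmic cost on uniformly sparse data. To apply it to trusses, they kept only the bars joining each node of a square grid to its eight neighbors. This raises a question about the model itself. *How much stiffness is lost by making the ground structure sparse, and how sparse can it be for arbitrary nodes?*

We say that a ground structure has *distortion* at most $t$ if, for every load, it loses at most a factor $t^2$ in compliance. The local truss of [13] turns out to have distortion below $\sqrt2$. For general nodes, the number of bars needed in the worst case behaves as follows.

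| | $1\le t<3$ | $3<t<5$ | $5<t<7$ | $7<t<9$ | $t>9$ |
|---|---|---|---|---|---|
| $d=2$ | $n^2$ | $n\log n$ | $n$ | $n$ | $n$ |
| $d=3$ | $n^2$ | $n\log n$ | $n\log\log n$ | $n\log^*n$ | $n$ |

We prove matching upper and lower bounds in every fixed dimension $d\ge2$. The threshold for linear size is $4d-3$. We do not determine the order at the odd integers $t=3,\dots,4d-3$.

The known ways of discarding bars answer different questions. Member-adding methods [9, 8] grow the ground structure adaptively for the given loads. Spectral sparsification [4, 3] approximates one given stiffness matrix, so the retained bars depend on the design. We know of no earlier worst-case bounds for a list of bars chosen from an arbitrary set of nodes alone.

The closest results concern the scalar version of the problem, in which forces are replaced by flows. Distortion then becomes the stretch of a Euclidean spanner, and stretch $1+\epsilon$ is attainable with $O(n)$ edges in every fixed dimension [12]. Inverse Ackermann functions appear for spanners when the number of edges on a path is restricted; see [1, 2] for upper bounds and [1, 10] for lower bounds. We borrow the recursive decomposition of these papers, and their device of counting the vertices that have no edge of a given scale. In our problem no such restriction is imposed. The hierarchy comes from the geometry of strain, and the dimension decides where it stops.

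**2. Contents.** In Section 2 we explain the mechanical meaning of distortion and state the main theorem. In Section 3 we show that a long bar can be exchanged for three others, and derive the superlinear upper bounds. In Section 4 we obtain linear size, by showing that $d-1$ exchanges at each end of a bar suffice. Section 5 contains the lower bounds, based on a construction that gains four units of distortion in each new dimension. In Section 6 we return to the method of [13].

**3. Notation and generalities.** Let $P\subset R^d$ be a set of $n\ge2$ nodes, and let $|\cdot|$ be the Euclidean norm (for sets, the cardinality). A ground structure $G$ is a set of pairs of distinct nodes, called *bars*. For a displacement $u:P\to R^d$, put
$$
e_{pq}(u)=\langle u(p)-u(q),p-q\rangle,\qquad s_{pq}(u)=\frac{e_{pq}(u)}{|p-q|^2}\quad(p\ne q).
$$
Thus $s_{pq}$ is the *strain* of the pair $pq$. We often omit the argument $u$. Denote
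$$
\|u\|_G=\max_{pq\in G}|s_{pq}(u)|,\qquad \|u\|_P=\max_{p\ne q}|s_{pq}(u)|.
$$
The *distortion* $\kappa(G)\in[1,\infty]$ is the smallest $t$ such that $\|u\|_P\le t\|u\|_G$ for all $u$.

For integers $n\ge1$, put $\alpha_0(n)=\lfloor n/2\rfloor$ and $\alpha_1(n)=\lfloor\sqrt n\rfloor$. For $h\ge2$, define
$$
\alpha_h(1)=0,\qquad \alpha_h(n)=1+\alpha_h(\alpha_{h-2}(n)),\quad n\ge2. \tag{1.1}
$$
Then $\alpha_2,\alpha_3,\alpha_4$ have the orders $\log n$, $\log\log n$, $\log^*n$. By induction, all $\alpha_h$ are nondecreasing and unbounded, and
$$
1\le\alpha_h(n)\le n/2\quad(h\ge0,\ n\ge2),\qquad \alpha_h(n)\le\log_2n\quad(h\ge2). \tag{1.2}
$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $d$, $h$ and $t$, but never on the nodes.

## 2 Distortion of a ground structure

A *design* $w\ge0$ assigns a weight to each bar. Its stiffness matrix is defined by $\langle A(w)u,u\rangle=\sum w_{pq}s_{pq}^2(u)$. For a load $f:P\to R^d$, the optimal compliance on $G$ is
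$$
\mathcal C_G(f)=\inf_w\ \sup_u\ \bigl\{2\langle f,u\rangle-\langle A(w)u,u\rangle\bigr\}, \tag{2.1}
$$
where $w$ runs over the designs on $G$ of total weight one. This is problem (4.1) of [13]. We write $\mathcal C_P(f)$ for the value on the complete ground structure.

**Lemma 1** *For $G\ne\emptyset$ and $t\ge1$, the following statements are equivalent.*

*(a) $\kappa(G)\le t$.*

*(b) For every design $w$ on the complete ground structure, there is a design $w'$ on $G$, at most $t^2$ times heavier, with $A(w')\succeq A(w)$.*

*(c) $\mathcal C_G(f)\le t^2\,\mathcal C_P(f)$ for every load $f$.*

**Proof:**
Assume (a). By Linear Programming duality, $s_{pq}=\sum_{g\in G}\lambda^{pq}_gs_g$ with $\sum_g|\lambda_g^{pq}|\le t$. The Cauchy–Schwarz inequality gives $s_{pq}^2\le t\sum_g|\lambda_g^{pq}|s_g^2$. Hence (b) holds with $w'_g=t\sum_{pq}w_{pq}|\lambda_g^{pq}|$. Rescaling $w'$ gives (c).

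Assume (c), and define $f$ by $\langle f,u\rangle=s_{pq}(u)$. Putting all material in the bar $pq$ shows that $\mathcal C_P(f)\le1$. Therefore, for all $u$ and all real $\lambda$,
$$
2\lambda s_{pq}(u)-\lambda^2\|u\|_G^2\le\mathcal C_G(f)\le t^2 .
$$
Maximizing in $\lambda$, we get (a). □

By (b), an upper bound on $\kappa(G)$ remains valid for any choice of supports, and for designs that must carry several loads.

**Example 1** *1) Let $P=\{0,\dots,K\}^2$, and let $G$ be the eight-neighbor truss of [13]. Then*
$$
\kappa(G)=\max\Big\{\frac{a^2-b^2+2ab}{a^2+b^2}:\ a,b\in Z,\ 0\le b\le a\le K,\ a\ge1\Big\}.
$$
*This value is below $\sqrt2$ and tends to $\sqrt2$ as $K\to\infty$.*

Indeed, let $\|u\|_G\le1$. By symmetry, consider $p-q=(a,b)$ with $0\le b\le a$. Cut the cells along the direction $(1,1)$ and extend $u$ affinely to each triangle. There the quadratic form $\phi(x)=\langle Du\,x,x\rangle$ satisfies
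$$
\phi(a,b)=a(a-b)\phi(1,0)-b(a-b)\phi(0,1)+ab\,\phi(1,1).
$$
Hence $|\phi(a,b)|\le a^2-b^2+2ab$, and integration along $[q,p]$ gives the same bound for $|e_{pq}|$. Equality holds for $u(x_1,x_2)=(x_1+x_2,x_1-x_2)$.

*2) Let $n-1$ nodes lie on a line in the plane, and let the last node lie off this line. Then every $G$ with finite distortion joins the last node to all others.*

Indeed, a node not joined to it can move orthogonally to the line without straining $G$. Thus, in general we can bound the total number of bars, but not the number at each node. □

Denote by $m_d(n,t)$ the smallest $m$ such that every set of $n$ nodes in $R^d$ has a ground structure with $|G|\le m$ and $\kappa(G)\le t$.

**Theorem 1** *Fix $d\ge2$ and $t\ge1$. Then*
$$
m_d(n,t)=\begin{cases}
\Theta(n^2), & t<3,\\
\Theta(n\,\alpha_h(n)), & 2h-1<t<2h+1,\quad h=2,\dots,2d-2,\\
\Theta(n), & t>4d-3.
\end{cases}
$$

The upper bound $O(n^2)$ is trivial. So is the lower bound $\Omega(n)$, since finite distortion requires a bar at each node. The remaining bounds are Theorems 2, 3 and 4.

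## 3 Exchanging long bars

In this section and the next, we assume that $P$ affinely spans $R^d$. Otherwise we pass to its affine hull, since displacements orthogonal to the hull produce no strain. We fix parameters $\epsilon\in(0,1)$ and $\eta\in(0,\epsilon/16]$, to be chosen in terms of $d$, $h$ and $t$.

*All displacements in these two sections satisfy $\|u\|_P\le1$.* This normalization allows us to absorb small errors. If $\delta<1$ and
$$
|s_{pq}(u)|\le a\|u\|_G+\delta \tag{3.1}
$$
for all such $u$ and all pairs $pq$, then $\kappa(G)\le a/(1-\delta)$. To see this, take $\|u\|_P=1$ and maximize over the pairs.

For nonempty $X\subseteq P$, define the set of *far* nodes
$$
F(X)=\{q\in P\setminus X:\ \operatorname{diam}X\le\eta\operatorname{dist}(q,X)\}.
$$
Note that $F(X)\subseteq F(Y)$ for $Y\subseteq X$.

A *hierarchy* is a family of nonempty subsets of $P$, called *clusters*, which contains $P$ and all singletons, and in which any two members are disjoint or nested. It is a tree under inclusion, with fewer than $2n$ clusters. For distinct nodes $p,q$, let $X\ni p$ and $Y\ni q$ be children of the smallest cluster containing both. We call the pair *regular* if $Y\subseteq F(X)$ and $X\subseteq F(Y)$.

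The next lemma is a variant of Chan's shifting argument [5], in the form used in [6].

**Lemma 2** *There is $D=D(d,\eta)$ with the following property. Every $P$ has at most $D$ hierarchies, with at most $D$ children per cluster, such that each pair is regular in at least one of them.*

**Proof:**
Translate $P$ into the positive orthant. Put $\beta=d+2$, and fix an integer $m$ with $\sqrt d\,\beta^{2-m}\le\eta/3$. For $j=0,\dots,d$ and $k\in Z$, let $\Gamma_{j,k}$ be the grid of cubes
$$
\beta^k\Big(z+\tfrac j{d+1}(1,\dots,1)+[0,1)^d\Big),\qquad z\in Z^d .
$$
Since $(\beta-1)j/(d+1)$ is an integer, $\Gamma_{j,k}$ refines $\Gamma_{j,k+1}$. Fix $j$ and the residue of $k$ modulo $m$. The nonempty intersections of the corresponding cubes with $P$ form a hierarchy with at most $\beta^{md}$ children per cluster. We obtain $(d+1)m$ hierarchies.

Given $p\ne q$, choose $k$ with $(d+1)|p-q|<\beta^k\le\beta^2|p-q|$. Consider the walls of $\Gamma_{0,k},\dots,\Gamma_{d,k}$ orthogonal to one axis. They are spaced $\beta^k/(d+1)$ apart, and each belongs to just one grid. So each coordinate separates $p$ from $q$ in at most one grid, and some $\Gamma_{j,k}$ has both nodes in the same cube. The cubes of $\Gamma_{j,k-m}$ containing $p$ and $q$ have diameter at most $\eta|p-q|/3$, and their distance is at least $|p-q|/3$. Thus the pair is regular. □

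Our main tool is the approximate identity $s_{pq}\approx s_{pq'}-s_{p'q'}+s_{p'q}$. To measure its error, introduce the set of normalized affine dependences
$$
Z(X)=\Big\{z\in R^X:\ \sum z_p=0,\ \sum z_p\,p=0,\ \sum|z_p|\le1\Big\}.
$$
We also add a formal node $\infty$, with $s_{p\infty}=0$. For $q,q'\in F(X)\cup\{\infty\}$, put
$$
\rho_X(q,q')=\sup\Big\{\Big|\sum_{p\in X}z_p\big(s_{pq}(u)-s_{pq'}(u)\big)\Big|:\ z\in Z(X),\ \|u\|_P\le1\Big\}.
$$
This is a pseudometric. It vanishes if $X$ is a singleton, and
$$
\rho_Y(q,q')\le\rho_X(q,q'),\qquad Y\subseteq X. \tag{3.2}
$$

**Lemma 3** *Every $X$ can be partitioned into $O(1)$ cells such that, for $p,p'$ in the same cell and $q,q'\in F(X)\cup\{\infty\}$,*
$$
|s_{pq}-s_{p'q}-s_{pq'}+s_{p'q'}|\le3\rho_X(q,q')+2\epsilon. \tag{3.3}
$$

**Proof:**
Choose a simplex with vertices $x_i\in X$ that has maximal volume in the affine hull of $X$. By Cramer's rule, the barycentric coordinates $\lambda_i(p)$ of every $p\in X$ lie in $[-1,1]$. Hence we can form $O(1)$ cells within which $\sum_i|\lambda_i(p)-\lambda_i(p')|\le\epsilon$.

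Let $\delta_p$ be the coordinate vectors of $R^X$, and put $\mu=\sum_i(\lambda_i(p)-\lambda_i(p'))\delta_{x_i}$. Then $\delta_p-\delta_{p'}-\mu\in3Z(X)$. This vector contributes at most $3\rho_X(q,q')$ to (3.3), and $\mu$ contributes at most $2\epsilon$. □

We now bound $\rho_X$ by a norm on $R^d$. For $o\in P$ and $\ell>0$, let $\|\cdot\|_{o,\ell}$ be the norm with unit ball
$$
\operatorname{Conv}\Big\{\pm\frac{q-o}{\max\{|q-o|,\ell\}^2}:\ q\in P\Big\}.
$$
Comparing the generators, we see that
$$
\|x\|_{o,\ell}\le\|x\|_{o,L}\le(L/\ell)^2\|x\|_{o,\ell},\qquad \ell\le L. \tag{3.4}
$$
Denote by $q^o=(q-o)/|q-o|^2$ the inverted node, with $\infty^o=0$. Then $\|q^o\|_{o,\ell}\le1$ whenever $\ell\le|q-o|$.

**Lemma 4** *Let $\ell=\operatorname{diam}X>0$ and $o\in X$. Then, for $q,r\in F(X)\cup\{\infty\}$,*
$$
\rho_X(q,r)\le5\|q^o-r^o\|_{o,\ell}+8\eta. \tag{3.5}
$$

**Proof:**
Fix $z\in Z(X)$ and $u$, and put $v=-\sum z_pu(p)$. For every $q\in P$ we have $\sum z_p(p-q)=0$, so that $\sum z_pe_{pq}=\sum z_p\langle u(p),p-q\rangle$. Consequently,
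$$
\sum_{p\in X}z_p(e_{pq}-e_{po})=\langle v,q-o\rangle,\qquad q\in P. \tag{3.6}
$$
Since $|e_{pq}|\le(|q-o|+\ell)^2$ and $|e_{po}|\le\ell^2$, the left-hand side is at most $5\max\{|q-o|,\ell\}^2$ in absolute value. Therefore $|\langle v,x\rangle|\le5\|x\|_{o,\ell}$ for all $x$.

For $q\in F(X)$ and $p\in X$, we have
$$
\Big|\frac{e_{pq}}{|q-o|^2}-s_{pq}\Big|\le\Big|\frac{|p-q|^2}{|q-o|^2}-1\Big|\le3\eta,\qquad \frac{|e_{po}|}{|q-o|^2}\le\eta .
$$
Dividing (3.6) by $|q-o|^2$, we get $|\sum z_ps_{pq}-\langle v,q^o\rangle|\le4\eta$. This also holds for $q=\infty$. It remains to subtract the same relation for $r$. □

The unit ball of any norm on $R^d$ is covered by $O(1)$ sets of diameter $\epsilon/10$. By Lemma 4, the set $F(X)$ therefore splits into $O(1)$ classes of $\rho_X$-diameter at most $\epsilon$. Call a product $U\times V$ of disjoint sets of nodes a *block* if
$$
|s_{pq}-s_{p'q}-s_{pq'}+s_{p'q'}|\le5\epsilon,\qquad p,p'\in U,\quad q,q'\in V. \tag{3.7}
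$$
Transposes and subproducts of blocks are blocks. By Lemma 3, $X\times F(X)$ is a union of $O(1)$ blocks.

If $X$ is a cluster, $p\in X$ and $q\notin X$, then regularity of $pq$ does not depend on $p$, and it implies $q\in F(X)$. Thus:
$$
\textit{The regular pairs in } X\times(P\setminus X)\textit{ form a union of }O(1)\textit{ blocks.} \tag{3.8}
$$
We can now run the tree recursion of [1].

**Theorem 2** *Fix $d\ge1$, $h\ge2$ and $t>2h-1$. Every set of $n$ nodes in $R^d$ has a ground structure with $O(n\alpha_h(n))$ bars and distortion at most $t$.*

**Proof:**
We use induction on $h$. Take $\eta=\epsilon/16$, and fix one hierarchy from Lemma 2. We construct $G$ with $O(n\alpha_h(n))$ bars such that
$$
|s_{pq}|\le(2h-1+\epsilon)\|u\|_G+10\epsilon \tag{3.9}
$$
for all regular pairs. By (3.1), the union over the hierarchies then proves the theorem, provided that $\epsilon$ is small.

The construction is recursive. It treats a subset $Q\subseteq P$ with $k\ge2$ nodes, starting from $Q=P$. Regularity always refers to the fixed hierarchy on $P$.

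**1.** Let $h=2$. Descend from the root, always to a child containing the most nodes of $Q$, until reaching a cluster $X$ with $|X\cap Q|\le k/2$. Then $|X\cap Q|\ge k/(2D)$.

Intersect the blocks (3.8) with $Q\times Q$. In each nonempty block $U\times V$, choose a pair $(p',q')$ and add the bars $U\times\{q'\}$ and $\{p'\}\times V$. This takes $O(k)$ bars. By (3.7), it ensures (3.9) for all regular pairs between $Q\cap X$ and $Q\setminus X$. We treat these two sets recursively. The depth of the recursion is $O(\log n)$.

**2.** Let $h\ge3$, and put $\sigma=\alpha_{h-2}(k)$. We first partition $Q$ by marking some clusters. The *region* of a cluster consists of its nodes from $Q$ that lie in no marked proper subcluster.

Process the clusters from the leaves to the root. If the region of the current cluster has more than $\sigma$ nodes, mark all its children. This empties the region, so it happens at most $k/\sigma$ times. Mark the root as well. Finally, for any two marked clusters, mark the smallest cluster containing both. This last step at most doubles the number of marks, makes the marked family closed under the same operation, and only subdivides regions.

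The regions of the marked clusters now partition $Q$ into $O(k/\sigma)$ sets of size at most $\sigma$. A marked cluster has at most one maximal marked proper subcluster inside each child. Hence it has at most $D$ of them.

Let $W$ be the region of a marked cluster $X$. A pair in $W\times(Q\setminus W)$ either leaves $X$ or enters one of these maximal subclusters. By (3.8), the regular pairs in $W\times(Q\setminus W)$ form a union of $O(1)$ blocks. In each nonempty block $U\times V$, choose $(p',q')$, add the bars $U\times\{q'\}$, and call $p'$ a *portal*. Over all regions, this gives $O(k)$ bars and $O(k/\sigma)$ portals.

Join the portals by a ground structure of distortion at most $2h-5+\epsilon$. For $h=3$ we take the complete one, with $O(k^2/\sigma^2)=O(k)$ bars. For $h\ge4$ the induction hypothesis gives one with $O((k/\sigma)\alpha_{h-2}(k))=O(k)$ bars.

Let $p,q$ be a regular pair in different regions. By (3.7), there is a portal $p'$ in the region of $p$ such that $p'q$ is regular and
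$$
|s_{pq}|\le|s_{p'q}|+2\|u\|_G+5\epsilon .
$$
Apply the same argument to $(q,p')$ to replace $q$ by a portal. The structure on the portals then gives (3.9).

Pairs within a region are treated recursively. By (1.1), there are at most $\alpha_h(n)$ levels of recursion, and each uses $O(n)$ bars. □

## 4 Ground structures of linear size

Theorem 2 gives a superlinear bound for every fixed $t$. To do better, many clusters must share the far nodes used in the exchanges. The idea is as follows. When a cluster shrinks, the norms $\|\cdot\|_{o,\ell}$ decrease, and a far node becomes negligible in more and more directions. One direction is negligible from the start. We will need a new exchange only when a further direction is lost.

Put
$$
\theta=\epsilon/400,\qquad \eta=\theta^d/2,
$$
and fix one hierarchy from Lemma 2. Let $X$ be a cluster of diameter $\ell>0$, and let $q\in F(X)$. Define the *rank* $r_X(q)$ as the smallest $j\in\{0,\dots,d-1\}$ with the following property: for every $o\in X$, each subspace of dimension $j+1$ contains a vector $x\ne0$ with
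$$
\|x\|_{o,\ell}\le\theta^{j+1}\|x\|_{o,|q-o|}. \tag{4.1}
$$
(This is a bound on a Bernstein width of one unit ball in the other.) For singletons, put $r_X(q)=0$.

The value $j=d-1$ always has this property. Indeed, choose $p\in X$ with $|p-o|\ge\ell/2$, and put $x=p-o$ and $L=|q-o|$. Then $\|x\|_{o,\ell}\le\ell^2$. The unit ball of $\|\cdot\|_{o,L}$ lies in the Euclidean ball of radius $1/L$, so $\|x\|_{o,L}\ge L\ell/2$. The ratio of the two norms is at most $2\ell/L\le2\eta=\theta^d$.

By (3.4), the rank cannot increase when we pass to a subcluster. Moreover, by (4.1) with $j=0$ and Lemma 4,
$$
r_X(q)=0\quad\Longrightarrow\quad\rho_X(q,\infty)\le5\theta+8\eta\le\epsilon. \tag{4.2}
$$

We now choose sets of *anchors* $S(X)\subseteq F(X)$, going down from $S(P)=\emptyset$.

> **For a cluster $X$ with parent $X'$ do:**
>
> 1. Keep those $c\in S(X')$ for which $r_X(c)=r_{X'}(c)$.
> 2. While some $q\in F(X)$ of positive rank satisfies $\rho_X(q,c)>\epsilon$ for all current anchors $c$ with $r_X(c)=r_X(q)$, insert $q$.  (4.3)

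**Lemma 5** *For every cluster, $|S(X)|=O(1)$.*

**Proof:**
Singletons have no anchors, so assume that $\ell=\operatorname{diam}X>0$. Fix $j\ge1$. List the anchors of rank $j$ in $S(X)$ as $c_1,\dots,c_m$, in the order of their most recent insertion. Let these insertions occur at the clusters $X_1\supseteq\dots\supseteq X_m\supseteq X$, of diameters $\ell_1\ge\dots\ge\ell_m$. Each $c_i$ has been an anchor of rank $j$ ever since. Therefore
$$
\rho_{X_k}(c_i,c_k)>\epsilon,\qquad i<k. \tag{4.4}
$$

Let $c$ be the anchor in this list farthest from $X$. Its rank exceeds $j-1$. Hence there are $o\in X$ and a $j$-dimensional subspace $E$ on which $\|x\|_{o,\ell}\ge\theta^j\|x\|_{o,|c-o|}$. From now on we omit $o$ in the notation for the norms. Put
$$
L=2|c-o|,\qquad L_i=|c_i-o|,\qquad \gamma=\theta^j/4 .
$$
Since $L_i\le\operatorname{dist}(c_i,X)+\ell\le2\operatorname{dist}(c,X)$, we have $\ell\le\ell_i\le L_i\le L$. By (3.4),
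$$
\|x\|_{\ell_i}\ge\|x\|_\ell\ge\gamma\|x\|_L\ge\gamma\|x\|_{L_i},\qquad x\in E. \tag{4.5}
$$

Let us find $y_i\in E$ with
$$
\|c_i^o-y_i\|_{\ell_i}\le16\theta. \tag{4.6}
$$
This is trivial if $c_i^o\in E$. Otherwise, since $r_{X_i}(c_i)=j$, the span of $E$ and $c_i^o$ contains $x\ne0$ with $\|x\|_{\ell_i}\le4\theta\gamma\|x\|_{L_i}$. By (4.5), $x\notin E$. So we can scale it to the form $x=c_i^o-y_i$ with $y_i\in E$.

Put $\xi=\|x\|_{\ell_i}$, and recall that $\|c_i^o\|_{\ell_i}\le\|c_i^o\|_{L_i}\le1$. By (4.5), $\gamma\|y_i\|_{L_i}\le\|y_i\|_{\ell_i}\le1+\xi$. Hence
$$
\xi\le4\theta\gamma\,(1+\|y_i\|_{L_i})\le4\theta(2+\xi),
$$
and (4.6) follows.

By (4.5) and (4.6), $\|y_i\|_L\le2/\gamma$. On the other hand, for $i<k$, relations (4.4), (3.5), (3.4) and (4.6) give
$$
\epsilon<5\|c_i^o-c_k^o\|_{\ell_k}+8\eta\le5\|y_i-y_k\|_L+164\theta .
$$
Thus $\|y_i-y_k\|_L>\epsilon/10$. Comparing volumes in $E$, we obtain $m\le(1+40/(\gamma\epsilon))^j$. □

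For each cluster $X$, let $R(X)$ contain one *representative* of each cell from Lemma 3. Our ground structure $G$ consists of the following bars:
$$
\begin{array}{ll}
R(X)\times\big(S(X)\cup S(X')\big), & \text{for each cluster } X \text{ with parent } X',\\[2pt]
R(X)\times R(Y), & \text{for any two children } X\ne Y \text{ of the same cluster.}
\end{array} \tag{4.7}
$$
By Lemmas 2, 3 and 5, it has $O(n)$ bars.

**Lemma 6** *For every cluster $X$, $p\in X$ and $q\in F(X)$, there is $p'\in R(X)$ with*
$$
|s_{pq}|\le|s_{p'q}|+2(d-1)\|u\|_G+d(3d+2)\epsilon .
$$

**Proof:**
Put $X_1=X$ and $c_0=q$. Suppose that $X_i\ni p$ and $c_{i-1}\in F(X_i)$ are defined. If $r_{X_i}(c_{i-1})=0$, put $c_i=\infty$ and $k=i$, and stop.

Otherwise, by (4.3), there is $c_i\in S(X_i)$ of the same rank with $\rho_{X_i}(c_{i-1},c_i)\le\epsilon$. Going down from $X_i$ to $\{p\}$, let $X_{i+1}$ be the first cluster at which the rank of $c_i$ drops. It exists because ranks at $\{p\}$ are zero. By step 1 of (4.3), $c_i$ is still an anchor of the parent of $X_{i+1}$.

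The ranks decrease strictly and start from at most $d-1$, so $k\le d$. By (4.2), (3.2) and the triangle inequality, $\rho_{X_i}(q,c_i)\le d\epsilon$ for all $i\le k$.

Now put $p_{k+1}=p$. For $i=k,\dots,1$, let $p_i\in R(X_i)$ represent the cell of $X_i$ containing $p_{i+1}$. By Lemma 3,
$$
|s_{p_{i+1}q}-s_{p_iq}|\le|s_{p_{i+1}c_i}|+|s_{p_ic_i}|+(3d+2)\epsilon .
$$
For $i=k$, both strains on the right vanish. For $i<k$, both are strains of bars in (4.7). Summing over $i$, we obtain the statement with $p'=p_1$. □

**Theorem 3** *Fix $d\ge1$ and $t>4d-3$. Every set of $n$ nodes in $R^d$ has a ground structure with $O(n)$ bars and distortion at most $t$.*

**Proof:**
Let $pq$ be a regular pair, and let $X\ni p$ and $Y\ni q$ be the corresponding children. Apply Lemma 6 in $X$ to replace $p$ by $p'\in R(X)$. Since $p'\in F(Y)$, we can apply it in $Y$ to replace $q$ by $q'\in R(Y)$. The bar $p'q'$ belongs to (4.7). Therefore
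$$
|s_{pq}|\le\big(1+4(d-1)\big)\|u\|_G+2d(3d+2)\epsilon .
$$
Take the union of the structures (4.7) over all hierarchies from Lemma 2, and use (3.1) with $\epsilon$ small enough. □

## 5 Lower bounds

For the induction we need a lower bound that survives the exclusion of some nodes. Let $\Delta\ge1$ be an integer. We call $P$ *$(t,\Delta)$-hard* if, whenever a ground structure $G$ and a set $B\subseteq P$ satisfy
$$
\frac{|G|}{\Delta}+|B|\le\frac{|P|}4, \tag{5.1}
$$
there are a displacement $u$ and distinct nodes $p,q\in P\setminus B$ with $\|u\|_G\le1$ and $s_{pq}(u)>t$. (We put $\|u\|_\emptyset=0$.)

**Example 2** *1) Two nodes on a line are $(t,\Delta)$-hard for all $t<1$ and all $\Delta$.*

Indeed, (5.1) forces $B=\emptyset$, and we can take $u(x)=x$.

*2) For every $t<3$, there is a $(t,\Delta)$-hard set of $4\Delta$ nodes in the plane.*

Take the nodes $(i\tau,0)$ and $(i\tau,1)$, $i=1,\dots,2\Delta$, with small $\tau>0$. By (5.1), $|B|\le\Delta$ and $|G|\le\Delta^2$. At least $2\Delta^2$ pairs between the two rows avoid $B$. So one of them, with $p$ in the lower row and $q$ in the upper row, is not in $G$.

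Displace the nodes vertically: $p$ by $-2$, the rest of the lower row by $0$, $q$ by $1$, and the rest of the upper row by $-1$. Horizontal bars have zero strain. Between the rows, $e_{pq}=3$, and $e_{xy}=\pm1$ for all other pairs. Hence $\|u\|_G\le1$, and $s_{pq}\to3$ as $\tau\to0$. This is the mechanical counterpart of the complete bipartite obstruction to graph spanners of stretch below three [11]. □

The next lemma is the main step. We nest hard sets at very different scales and lift them to a paraboloid. On the paraboloid, one node can move so that the strains of all pairs containing it increase by the same amount.

**Lemma 7** *Let $k=3\Delta$, let $Q_1,\dots,Q_k\subset R^d$ be finite sets, and put $M_0=1$, $M_i=|Q_1|\cdots|Q_i|$. Assume that $Q_i$ is $(t,M_{i-1})$-hard for each $i$. Then there is a $(t+4,\Delta)$-hard set of $M_k$ nodes in $R^{d+1}$.*

**Proof:**
Index the nodes by the words $x=(x_1,\dots,x_k)\in Q_1\times\dots\times Q_k$. For small $\tau,\sigma>0$, put
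$$
y(x)=\sum_{i=1}^k\tau^{-i}x_i\in R^d,\qquad \hat y(x)=\big(y(x),\,\sigma|y(x)|^2\big)\in R^{d+1}.
$$
The *level* of a pair of distinct words is the largest index at which they differ. An *$i$-group* is a set of $M_i$ words obtained by fixing $x_{i+1},\dots,x_k$. Let $G$ and $B$, viewed on the set of words, satisfy (5.1).

**1. Choosing the scale.** Some level $i$ contains at most $|G|/k$ bars of $G$. Averaging over the $i$-groups, we find a group $X$ with
$$
3g+|B\cap X|\le M_i/4,
$$
where $g$ is the number of bars of level $i$ inside $X$. Call a word of $X$ *free* if it is not in $B$ and is not an end of a bar of level $i$. At most $2g+|B\cap X|$ words of $X$ are not free.

Project these $g$ bars to the $i$th letter. This gives a ground structure $G'$ on $Q_i$. Let $B'\subseteq Q_i$ consist of the points that are not the $i$th letter of any free word. Each such point accounts for $M_{i-1}$ words that are not free. Hence
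$$
\frac{|G'|}{M_{i-1}}+|B'|\le\frac{3g+|B\cap X|}{M_{i-1}}\le\frac{|Q_i|}4 .
$$
Since $Q_i$ is hard, there are a displacement $v$ on $Q_i$ and free words $p,q\in X$, with $p_i\ne q_i$, such that $\|v\|_{G'}\le1$ and $s_{p_iq_i}(v)>t$.

**2. Compressing the other scales.** On the nodes $y(x)$, define
$$
u(x)=\begin{cases}-y(x)+\tau^{-i}\big(v(x_i)+x_i\big), & x\in X,\\ -y(x), & x\notin X.\end{cases}
$$
For a pair of level $j$, we have $y(x)-y(x')=\tau^{-j}(x_j-x_j'+O(\tau))$. If $j<i$, the added translation is the same at both ends. If $j>i$, it is negligible relative to their distance. Thus, as $\tau\to0$,
$$
s_{xx'}(u)\to\begin{cases}s_{x_ix_i'}(v), & \text{if } j=i \text{ and } x,x'\in X,\\ -1, & \text{otherwise.}\end{cases} \tag{5.2}
$$
In particular, every bar of $G$ at $p$ or $q$ has limiting strain $-1$, since these words are free.

**3. Using the new dimension.** The vector $\nu(x)=(2y(x),-1/\sigma)$ satisfies
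$$
\langle\nu(x),\hat y(x)-\hat y(x')\rangle=|y(x)-y(x')|^2
$$
for all $x'$. Let $\chi$ be the indicator of $\{p,q\}$. On the nodes $\hat y(x)$, define $\hat u(x)=(u(x),0)+2\chi(x)\nu(x)$. For fixed $\tau$ and $\sigma\to0$, we get
$$
s_{xx'}(\hat u)\to s_{xx'}(u)+2\chi(x)+2\chi(x'). \tag{5.3}
$$

Combine (5.2) and (5.3). The pair $pq$ has level $i$, so it is not in $G$. The bars of $G$ at $p$ or $q$ have limiting strain $-1+2=1$. All other bars of $G$ have limiting strain in $[-1,1]$. Finally, $pq$ has limiting strain $s_{p_iq_i}(v)+4>t+4$.

There are finitely many pairs $(G,B)$. So we can choose $\tau$, and then $\sigma$, such that in all cases the displacement $\hat u/\max\{1,\|\hat u\|_G\}$ has the required properties. □

**Theorem 4** *Fix $d\ge2$. If $1\le t<3$, then $m_d(n,t)=\Omega(n^2)$. If $2\le h\le2d-2$ and $1\le t<2h+1$, then $m_d(n,t)=\Omega(n\alpha_h(n))$.*

**Proof:**
Put $N_0(\Delta)=2$ and $N_1(\Delta)=4\Delta$. For $h\ge2$, put $N_h(\Delta)=M_{3\Delta}$, where
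$$
M_0=1,\qquad M_i=M_{i-1}\,N_{h-2}(M_{i-1}).
$$
By Example 2 and Lemma 7, for every $t<2h+1$ there is a $(t,\Delta)$-hard set of $N_h(\Delta)$ nodes in dimension $\lceil h/2\rceil+1$. For $h\le2d-2$, this set lies in $R^d$.

**1.** Let us show that there are constants $C_h\ge1$ such that
$$
\alpha_h(N_h(\Delta))\le C_h\Delta,\qquad h\ge2. \tag{5.4}
$$
For $h=2$ we have $N_2(\Delta)=2^{3\Delta}$. For $h=3$ we have $4M_i=4^{2^i}$, so that $\alpha_3(N_3(\Delta))\le3\Delta+2$.

Let $h\ge4$. Put $M=M_{i-1}$ and $N=N_{h-2}(M)\ge8^M$. By (1.2),
$$
\alpha_{h-2}(M_i)\le\log_2(MN)\le2\log_2N\le N .
$$
By induction, a second application of $\alpha_{h-2}$ gives at most $C_{h-2}M$. Each further application at least halves the value, until it reaches one. Therefore
$$
\alpha_h(M_i)\le\alpha_h(M_{i-1})+2+\lceil\log_2C_{h-2}\rceil,
$$
which proves (5.4).

**2.** Let $n$ be large. For $h=1$, take $\Delta=\lfloor n/4\rfloor$. For $h\ge2$, take the largest integer $\Delta$ with $C_h\Delta<\alpha_h(n)$, so that $\Delta=\Omega(\alpha_h(n))$. In both cases $N=N_h(\Delta)\le n$; for $h\ge2$ this follows from (5.4).

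Form $P$ from $\lfloor n/N\rfloor$ translates of the hard set and the required number of single nodes, all very far apart. Suppose that $G$ has at most $\Delta N/4$ bars inside one translate. Take the displacement provided by hardness with $B=\emptyset$, and extend it by zero. Only finitely many displacements arise in this way. So, if the distances are large enough, every bar leaving the translate has strain at most one in absolute value. Then $\kappa(G)>t$.

Hence $\kappa(G)\le t$ implies $|G|>\lfloor n/N\rfloor\,\Delta N/4\ge n\Delta/8$. □

This completes the proof of Theorem 1.

For given $n$, the lower bound rests on finitely many strict inequalities $\|u\|_P>t\|u\|_G$. It therefore persists under small perturbations of the nodes, and assuming general position does not improve the worst case. However, the sets from Lemma 7 contain distances of very different magnitudes. We do not determine the corresponding bounds when the ratio of the largest distance to the smallest is polynomial in $n$.

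## 6 Application: Huge-Scale Truss Design

As shown in Section 4 of [13], problem (2.1) reduces to Linear Programming:
$$
\mathcal C_G(f)^{1/2}=\max_u\{\langle f,u\rangle:\ -1\le s_{pq}(u)\le1,\ pq\in G\}. \tag{6.1}
$$
If $\kappa(G)\le t$ and $u$ is feasible in (6.1), then $u/t$ satisfies the constraints for all $\binom n2$ bars. Thus a solution on $G$ gives both a design and a lower bound for the complete problem, and the omitted bars need not be examined.

The method of [13] requires few nonzeros in each row and each column. By Example 1, we cannot ensure this through the choice of bars alone, but a standard reformulation suffices. Give each end of each bar its own copy of the displacement of the corresponding node. Link the copies of one node in a chain of equations, each written as two inequalities, and apply the load to one copy. Then each inequality involves at most $2d$ scalar variables, and each variable occurs in at most six inequalities.

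With $G$ from Theorem 3, we obtain a problem of size $O(n)$, for arbitrary nodes and any fixed $t>4d-3$. If the load acts at a bounded number of nodes, the operation count in Section 3 of [13] gives $O(\log n)$ operations per iteration. With Theorem 2, the same holds for any fixed $t>3$, with size $O(n\log n)$. The number of iterations depends on the size of the solution, which we do not estimate. We have not tried to optimize the constants or the time needed to construct $G$.

On the square grid, Example 1 shows that the local truss of [13] loses less than a factor two in compliance. By Theorem 4, for arbitrary nodes no load-independent choice of $o(n^2)$ bars can guarantee a fixed factor below nine.
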